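# Up to Sampling Error: Tight Additive Approximation of Reviewer Assignment over Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When paper-reviewer affinities are known only to lie in a convex uncertainty set, a venue may seek the assignment with the best worst-case welfare. Cousins, Payan and Zick proved this problem NP-hard and proposed rounding a convex relaxation, but rounding can destroy all of the worst-case welfare. We study the best possible additive approximation, for scores in $[0,1]$ and oracle access to worst-case scores. Let $\Delta_t$ be the uniform error of estimating average scores over the uncertainty set from $t$ random pairs. Our randomized algorithm meets all demand, load and conflict constraints and loses at most $\Delta_t+\varepsilon$ per review. For $n$ papers, $m$ reviewers and at least $\tilde O(t/\varepsilon^3)$ reviews, it runs in time $2^{\tilde O(t/\varepsilon^2)}\mathrm{poly}(n,m)$. In the oracle model, neither the coefficient of $\Delta_t$ nor the exponential dependence on $t$ can be improved, apart from logarithmic factors in the exponent. We also show that for an ellipsoid intersected with the unit hypercube, it is NP-hard to distinguish worst-case welfare $1-\varepsilon$ per review from zero.

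**Keywords:** Peer Review · Robust Optimization · Approximation Algorithms

## 1 Introduction

Large conferences assign reviewers by maximizing a sum of affinity scores. These scores come from incomplete bids and imperfect predictors, so an assignment that looks good under one estimate may be poor under another. Cousins, Payan and Zick [9] address this with *Reviewer Assignment under Uncertainty* (RAU). The venue specifies a set of plausible score matrices and maximizes welfare under the worst of them.

They prove that RAU is NP-hard for convex uncertainty sets [9, Theorem 10]. Their algorithm, RRA, solves a fractional relaxation and rounds it at random. If the set contains the true scores and has $\mathcal L_1$ diameter $L$, the expected true welfare of RRA is within $L/n$ of the best possible, up to optimization error.

These results do not say how well RAU itself can be approximated. The guarantee for RRA fixes the scores before rounding, whereas RAU evaluates an integral assignment against its own worst case. The difference can be total. Even when the uncertainty set is a line segment, rounding the fractional optimum can give worst-case welfare $0$ while the optimum is nearly $1/2$ (Example 1).

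### 1.1 Our Contributions

We relate the approximability of RAU to a statistical quantity, the *sampling error* $\Delta_t$ of the uncertainty set (Definition 2). Scores lie in $[0,1]$, and $K$ is the total number of reviews. Like RRA, our algorithm accesses the set only by asking for worst-case scores.

Our main result (Theorem 5) is a randomized algorithm that returns a feasible integral assignment within $\Delta_t+\varepsilon$ per review of the RAU optimum. It takes time $2^{\tilde O(t/\varepsilon^2)}\mathrm{poly}(n,m)$ once $K$ exceeds a threshold of order $\tilde O(t/\varepsilon^3)$. Here $\tilde O$ hides factors polylogarithmic in its argument. Conflicts may be arbitrary, and no spare reviewer capacity is needed.

For large venues, this gives additive approximation schemes for sets of bounded dimension and for norm-bounded linear models. For the convex hull of $N$ scenarios and fixed $\varepsilon$, the time is $N^{O((\log\log N)^4)}\mathrm{poly}(n,m)$ (Corollary 6).

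We prove three lower bounds.

- NP-hardness holds with the largest possible constant gap, $1-\varepsilon$ versus $0$, already for a truncated ellipsoid (Theorem 4).
- Every convex class of predictors has an exact threshold for the error attainable with polynomially many oracle calls, and our algorithm comes within any $\varepsilon$ of it (Theorem 11).
- The guarantee of Theorem 5 requires $2^{\Omega(t)}$ oracle calls, even for constant $\varepsilon$ (Theorem 12).

Proofs appear in the appendix.

### 1.2 Related Work

Lobo et al. [15] give faster methods for the fractional problem and extend it to group fairness. They also obtain integral assignments by Birkhoff–von Neumann rounding. For explicit scenarios, min-max assignment is strongly NP-hard [1]. With a constant number of scenarios, Papadimitriou and Yannakakis [18] give a randomized multiplicative approximation scheme. That guarantee is stronger than an additive one, but the degree of its running time grows with the number of scenarios.

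The closest algorithmic work rounds fractional matchings while preserving several linear functions [4, 6, 7, 8]. Those methods may leave vertices unmatched. Bansal [7] observes that this is unavoidable when the fractional solution is supported on one long cycle. Conflicts of interest can make the missing reviews expensive to restore, so we must also strengthen the relaxation.

We use dependent rounding [11], region growing [14, 20], and Lovász's linear-algebraic method for representative families [16]. Marx [17] and Kratsch and Wahlström [12, 13] developed its algorithmic use with gammoids. Our main new step is a pair of gammoids whose sinks include randomly sampled papers. They reduce the candidate edges across a small cut to a short list whose length does not depend on the size of the venue. The sharp relation between shattering and uniform convergence used in Section 3 is due to Aiyer et al. [2] and Alon et al. [3].

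## 2 The Robust Assignment Problem

There are $n$ papers and $m$ reviewers. Paper $p$ needs exactly $k_p\ge1$ distinct reviewers, reviewer $r$ takes at most $u_r\le n$ papers, and some pairs are excluded by conflicts. Let $\mathcal A\subseteq\{0,1\}^{n\times m}$ be the set of feasible assignments, assumed nonempty, and let $K=\sum_pk_p$.

The uncertainty set $\mathcal S\subseteq[0,1]^{n\times m}$ is nonempty, closed and convex, with $\mathcal L_1$ diameter $L$. Welfare is $\mathrm W(A,S)=\langle A,S\rangle/n$, and RAU asks for an assignment attaining
$$\mathrm{OPT}=\max_{A\in\mathcal A}\min_{S\in\mathcal S}\mathrm W(A,S).$$
The *error* of $A$ is $\mathrm{OPT}-\min_{S\in\mathcal S}\mathrm W(A,S)$. We often use the worst-case score per review,
$$f(x)=\frac1K\min_{S\in\mathcal S}\langle x,S\rangle .$$
A loss of $\varepsilon$ in $f$ is an error of $\varepsilon K/n$.

An *adversary oracle* takes $x\ge0$ and returns a minimizer of $\langle x,S\rangle$ over $\mathcal S$. Running times count oracle calls and arithmetic operations.

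**Example 1.** Take $n=m\ge4$ even, unit demands and loads, and no conflicts. Let $I$ be the identity matrix, $C$ the cyclic shift, and $\mathcal S$ the segment between them. The unique fractional optimum is $(I+C)/2$. Any rounding that preserves its marginals returns $I$ or $C$, and both have worst-case welfare $0$. Cyclically shifting the first $n/2$ papers and using the identity on the rest gives worst-case welfare $1/2-1/n$. Here $L/n=2$.

## 3 Sampling Error of Uncertainty Models

**Definition 2 (Sampling Error).** For an integer $t\ge1$, let
$$\Delta_t(\mathcal S)=\sup_\mu\ \mathbb E\,\max_{S\in\mathcal S}\Big(\mathbb E_{e\sim\mu}S_e-\frac1t\sum_{i=1}^tS_{e_i}\Big),$$
where $\mu$ ranges over distributions on paper-reviewer pairs and $e_1,\dots,e_t$ are independent draws from $\mu$.

Always $0\le\Delta_t\le1$. By symmetrization, $\Delta_t$ is at most twice the worst-case Rademacher complexity of $\mathcal S$ on $t$ points.

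There is also a geometric bound. Define the *width* $w_d(\mathcal S)$ as the largest side of an axis-parallel cube contained in the projection of $\mathcal S$ onto some $d$ distinct pairs, with $w_d=0$ if $d>nm$. It measures how far $d$ scores can vary independently. We have $w_d\le L/d$, and $w_d=0$ if $\mathcal S$ has dimension less than $d$.

**Proposition 3 (Bounds on Sampling Error).**

1. If $\mathcal S$ is the convex hull of $N$ matrices, then $\Delta_t\le\sqrt{\ln N/(2t)}$.
2. Fix a matrix $S^0$ and vectors $\phi_e$ with $\|\phi_e\|_2\le1$. If each $S\in\mathcal S$ has the form $S_e=S^0_e+\langle\theta,\phi_e\rangle$ with $\|\theta\|_2\le b$, then $\Delta_t\le b/\sqrt t$.
3. For all $d\ge1$ and $\varepsilon\in(0,\frac12]$, there is $t=O((d+\log(1/\varepsilon))/\varepsilon^2)$ such that every $\mathcal S$ satisfies $\Delta_t\le w_d+\varepsilon$.

The first two bounds are standard, and the third follows from [3].

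## 4 Robust Assignment by Rounding and Pinning

Without a bound on the complexity of $\mathcal S$, no nontrivial constant error per review is achievable.

**Theorem 4 (Hardness with Maximal Gap).** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}=0$. This holds with unit demands and loads and no conflicts, when $\mathcal S$ is the intersection of $[0,1]^{n\times m}$ with one explicitly given ellipsoid, not necessarily axis-aligned.

Scaling these sets by $\gamma\in(0,1]$ makes $\Delta_t\le\gamma$ for every $t$. So even under that promise, approximating OPT within any constant less than $\gamma$ is NP-hard. Our main theorem matches this bound.

**Theorem 5 (Approximation up to Sampling Error).** Let $t\ge1$ be an integer and $\varepsilon\in(0,\frac12]$. There are a threshold $K_0=O(t\varepsilon^{-3}\log^3(t/\varepsilon))$ and a randomized algorithm with the following property. Given an instance with $K\ge K_0$ and an adversary oracle, it runs in time
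$$2^{O(t\varepsilon^{-2}\log^4(t/\varepsilon))}\,\mathrm{poly}(n,m)$$
and returns $A\in\mathcal A$ such that, with probability at least $2/3$,
$$\min_{S\in\mathcal S}\mathrm W(A,S)\ \ge\ \mathrm{OPT}-\min\Big\{\big(\Delta_t(\mathcal S)+\varepsilon\big)\frac Kn,\ \frac L{2n}\Big\}.$$

The algorithm does not need to know $\Delta_t$, and repetition amplifies its success probability. If $K<K_0$, enumerating at most $m^{K_0}$ assignments solves RAU exactly. Thus for fixed $t$ and $\varepsilon$, the guarantee is attained in polynomial time on all instances. Whenever the true scores lie in $\mathcal S$, the same lower bound holds for the true welfare of the returned assignment.

**Corollary 6 (Widths and Scenarios).** The following hold with probability at least $2/3$.

1. For any $d\ge1$ and $\varepsilon\in(0,\frac12]$, error $(w_d(\mathcal S)+\varepsilon)K/n$ is attained in time $2^{\tilde O(d/\varepsilon^4)}\mathrm{poly}(n,m)$, once $K$ exceeds a threshold of order $\tilde O(d/\varepsilon^5)$.
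2. For fixed $\varepsilon>0$ and the convex hull of $N\ge16$ matrices, error $\varepsilon K/n$ is attained in time $N^{O((\log\log N)^4)}\mathrm{poly}(n,m)$, once $K$ exceeds a threshold of order $\tilde O(\log N)$.

The algorithm rounds a fractional optimum while allowing a few load violations, and then repairs them along short alternating paths. If a short path is missing, it finds a small balanced cut, guesses how to cross that cut, and solves the relaxation again.

### 4.1 Near-Solutions and Cuts

Form a bipartite multigraph with one *real* edge for each non-conflicting pair. Add a dummy paper with demand $\sum_ru_r-K$, joined to each reviewer $r$ by $u_r$ parallel edges. A *solution* is a $0/1$ edge vector that meets every paper's demand and has degree exactly $u_r$ at each reviewer. The real parts of solutions are exactly the feasible assignments. We evaluate $f$ on the real part.

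The algorithm *pins* some edges to $0$ or $1$, always preserving feasibility. From now on, solutions must respect the current pins. A *fractional solution* satisfies the same equations with entries in $[0,1]$, and by total unimodularity it is a convex combination of solutions. An edge is *free* if it takes both values among solutions, and *frozen* otherwise. Maximum flow decides which case holds.

A *near-solution* is a $0/1$ vector $Z$ that meets all paper demands and has the correct value on each frozen edge. Write $Z(r)$ for its degree at reviewer $r$. Its *excess* is $\sum_r\max\{0,Z(r)-u_r\}$. Since $\sum_rZ(r)=\sum_ru_r$, excess zero means that $Z$ is a solution.

The *residual digraph* of $Z$ has one arc for each free edge $e=(p,r)$. It is $r\to p$ if $Z_e=1$, and $p\to r$ otherwise. Arcs entering a real paper have length one, and all others have length zero. Thus length-one arcs are distinct real pairs used by $Z$.

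*Flipping* the edges of a directed cycle preserves all degrees. Flipping a directed path between two reviewers moves one unit of load from the first to the last. In both cases, a flip of length $\ell$ lowers $f$ by at most $\ell/K$.

**Lemma 7 (Cut Invariance).** For a vertex set $U$, let $\mathrm{out}_Z(U)$ count the residual arcs leaving $U$. The number
$$\sigma(U)=\mathrm{out}_Z(U)-\sum_{r\in U}\big(Z(r)-u_r\big)$$
is the same for every near-solution $Z$.

Call a free edge crossing $U$ *outgoing* in a solution if its arc leaves $U$. Every solution has exactly $\sigma(U)$ outgoing edges. Hence $\sigma(U)\ge0$, with equality exactly when no free edge crosses $U$. Pinning a free crossing edge to its outgoing value lowers $\sigma(U)$ by at least one.

### 4.2 Rounding, Repairing and Pinning

**Lemma 8 (Rounding).** Let $\rho$ be a positive integer with $\ln(2K/\rho)\le\rho\le K$. Given a fractional solution $x$, one can sample in polynomial time a near-solution $Z$ whose excess is always at most $(4K/\rho)\ln(2K/\rho)$, and such that
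$$\mathbb Ef(Z)\ge f(x)-\Delta_t-\frac{2t\rho}K .$$

Let $\mathrm{vol}(U)$ be the total demand of the real papers in $U$.

**Lemma 9 (Short Path or Small Cut).** Let $s\le K$ be a positive integer, put $\Lambda=\ln(K/s)$, and assume $2\Lambda\le s$. Given a near-solution with an overloaded reviewer, one can find in polynomial time one of the following:

1. a residual path of length at most $3s$ from that reviewer to an underloaded reviewer;
2. a subset $U$ of a connected component $C$ of the graph of free edges such that, with $v=\mathrm{vol}(U)$ and $V=\mathrm{vol}(C)$,
$$s\le v\le V-s\qquad\text{and}\qquad\sigma(U)\le\frac{4\Lambda}s\cdot\frac{v(V-v)}V .$$

Even if $\sigma(U)$ is small, very many free edges may cross $U$. Guessing the outgoing ones directly would cost $(nm)^{O(\sigma(U))}$. The next lemma removes this dependence on $n$ and $m$.

**Lemma 10 (Short Lists).** Let $\sigma(U)\ge1$, let $D\le K$ be a positive integer, and put $\nu=\lceil4(K/D)^2\rceil$. A randomized polynomial-time procedure lists at most $(\sigma(U)+\nu)^2$ free edges crossing $U$, with the following property. For every fixed solution $Y$, with probability at least $1/4$, some listed edge is outgoing in a solution $Y'$ with $f(Y')\ge f(Y)-4D/K$.

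### 4.3 The Algorithm

Set $\eta=\varepsilon/5$ and
$$M_1=\frac{4t}\eta,\quad \omega=4M_1\ln(2M_1),\quad M_2=\frac{6\omega}\eta,\quad q=\lceil2M_2\ln^2M_2\rceil,\quad K_0=\frac{8q}\eta,$$
$$\rho=\lfloor2K/M_1\rfloor,\qquad s=\lfloor2K/M_2\rfloor,\qquad D=\lfloor2K/K_0\rfloor .$$

**Algorithm 1 (One Trial).** Start with no pins.

1. Compute a fractional solution $x$ that maximizes the concave function $f$ to within $\eta$, for example by projected supergradient ascent as in [9].
2. Round $x$ to $Z$ by Lemma 8.
3. While $Z$ has an overloaded reviewer, apply Lemma 9.
   - If it gives a path, flip the path.
   - If it gives a set $U$, repeat the following until $\sigma(U)=0$: compute a fresh list by Lemma 10, choose a listed edge uniformly, and pin it to its outgoing value. Abandon the trial if a list is empty. Then go to Step 1.
4. Return the real part of $Z$.

The full algorithm runs $2^{O(q\log(q/\eta))}$ independent trials. It also computes an assignment $A^0$ that is optimal for a matrix $S^0\in\mathcal S$ with the smallest sum of entries. It returns the candidate with the largest value of $f$.

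## 5 Limits of Oracle Algorithms

Uncertainty sets often consist of those predictors in a model class that fit the data. Let $\mathcal F$ be a convex class of functions from a feature space to $[0,1]$. An instance is *drawn from* $\mathcal F$ if its pairs have features $\phi_e$ such that every $S\in\mathcal S$ equals $(F(\phi_e))_e$ for some $F\in\mathcal F$.

Let $w_d(\mathcal F)$ be the supremum of the sides of axis-parallel cubes contained in restrictions of $\mathcal F$ to $d$ distinct points, or $0$ if there are none. This sequence is nonincreasing. Call its limit $w(\mathcal F)$.

**Theorem 11 (The Threshold of a Model Class).** Fix a convex class $\mathcal F$ and $\varepsilon>0$. Consider instances drawn from $\mathcal F$, given by an adversary oracle, and algorithms that succeed with probability at least $2/3$.

1. Error $(w(\mathcal F)+\varepsilon)K/n$ is attainable in polynomial time.
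2. If $\varepsilon<w(\mathcal F)$, error $(w(\mathcal F)-\varepsilon)K/n$ requires at least $\frac23e^{\varepsilon^2n/32}-1$ oracle calls in the worst case.

In particular, the class admits an additive approximation scheme in this model if and only if $w(\mathcal F)=0$.

**Theorem 12 (Exponential Dependence on $t$).** Let $t\ge18$ and $\varepsilon=1/6$. Any oracle algorithm that attains error $(\Delta_t+\varepsilon)K/n$ with probability at least $2/3$ needs at least $\frac23e^{\lfloor t/18\rfloor/32}-1$ calls in the worst case. This holds on instances with arbitrarily large $K$.

## 6 Conclusion

Worst-case welfare can be optimized up to the sampling error of the uncertainty set without relaxing any assignment constraint. For large high-dimensional ellipsoids, that error can be close to one, and Theorem 4 shows that no efficient algorithm handles all truncated ellipsoids unless NP-hard problems are easy. Special families, such as the spheres studied in [9], can still be easy for other reasons.

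Our constants are too large for direct use at a conference. It remains open whether the logarithmic factors in the exponent can be removed, which would make the second part of Corollary 6 polynomial in $N$.

## References

1. H. Aissi, C. Bazgan, D. Vanderpooten. Complexity of the min-max and min-max regret assignment problems. *Oper. Res. Lett.*, 2005.
2. S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.
3. N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
4. S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
5. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
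6. S. Balasubramanian, B. Kalyanasundaram, M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190.
7. N. Bansal. On a generalization of iterated and randomized rounding. arXiv:1811.01597.
8. C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*, 2011.
9. C. Cousins, J. Payan, Y. Zick. Into the unknown: Assigning reviewers to papers with uncertain affinities. *SAGT*, 2023. arXiv:2301.10816.
10. I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
11. R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 2006.
12. S. Kratsch, M. Wahlström. Compression via matroids: A randomized polynomial kernel for odd cycle transversal. *ACM Trans. Algorithms*, 2014.
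13. S. Kratsch, M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *J. ACM*, 2020.
14. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
15. E. Lobo, J. Payan, C. Cousins, Y. Zick. Fair and welfare-efficient constrained multi-matchings under uncertainty. *NeurIPS*, 2024.
16. L. Lovász. Flats in matroids and geometric graphs. *Combinatorial Surveys*, 1977.
17. D. Marx. A parameterized view on matroid optimization problems. *Theor. Comput. Sci.*, 2009.
18. C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
19. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
20. P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

## A Proofs for Section 3

**Proof of Proposition 3.** For part 1, the maximum in Definition 2 is attained at one of the $N$ matrices. By Hoeffding's lemma, each of the $N$ deviations is centered and subgaussian with variance proxy $1/(4t)$. Their expected maximum is at most $\sqrt{\ln N/(2t)}$.

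For part 2, the deviation is at most $b\,\|\mathbb E\phi_e-\frac1t\sum_i\phi_{e_i}\|_2$, and this norm has second moment at most $1/t$.

For part 3, say that a set of points is *shattered with gap $\gamma$* if there are thresholds $a_e$ such that every choice of one condition $S_e\ge a_e+\gamma/2$ or $S_e\le a_e-\gamma/2$ per point is realized in the class. We use [3, Theorem 1.1]. Suppose $\gamma\in(0,1)$ and a class of $[0,1]$-valued functions shatters at most $d$ points with gap $\gamma$. Then, under any distribution, $O((d+\log(1/\delta))/\alpha^2)$ samples put all empirical means within $\gamma+\alpha$ of their expectations with probability at least $1-\delta$.

Take $\gamma=w_d+\varepsilon/3$. If $\gamma\ge1$, the claim is trivial. Suppose $d$ pairs were shattered with gap $\gamma$. For each vector $y$ on those pairs, some $S\in\mathcal S$ would have $\langle y,S-a\rangle\ge\gamma\|y\|_1/2$. By convexity and separation, the projection of $\mathcal S$ would contain a cube of side $\gamma>w_d$, which is impossible. Applying the cited theorem with $\alpha=\delta=\varepsilon/3$ gives $\Delta_t\le\gamma+\alpha+\delta=w_d+\varepsilon$. ∎

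## B Proofs for Section 4

### B.1 Hardness

**Proof of Theorem 4.** A Label Cover instance consists of a biregular bipartite graph and, for each edge $(p,v)$, a map $\pi_{pv}$ from left labels to right labels. A labeling satisfies the edge if the map sends the label of $p$ to that of $v$. For every constant $\theta>0$, there is a constant alphabet size for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\theta$ fraction of the edges [5, 19]. Choose a rational $\theta$ with $\sqrt{2\theta}\le\varepsilon$.

The papers are the $n$ left vertices. Create $n$ reviewers for each left label, and write $\ell(r)$ for the label of $r$. For $T\in\mathbb R^{n\times m}$, put
$$y_{v,b}(T)=\mathbb E_{p\sim v}\sum_{r:\,\pi_{pv}(\ell(r))=b}T_{pr},\qquad Q(T)=\mathbb E_v\sum_by_{v,b}(T)^2+\frac\theta n\|T\|_F^2 .$$
Here $v$ is a uniform right vertex and $p$ is a uniform neighbor of $v$. The first term is the collision form studied in [10], and the second makes $Q$ positive definite. With $\mathbf 1$ the all-ones matrix, let
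$$\mathcal S=\{S\in[0,1]^{n\times m}:Q(\mathbf 1-S)\le2\theta\}.$$

Suppose a labeling satisfies all edges, with right labels $b_v$. Let $A$ give each paper a separate reviewer carrying its label. For $S\in\mathcal S$ and $T=\mathbf 1-S\ge0$, biregularity and Cauchy–Schwarz give
$$\langle A,T\rangle/n\le\mathbb E_v\,y_{v,b_v}(T)\le\sqrt{Q(T)}\le\varepsilon .$$
Hence $\mathrm{OPT}\ge1-\varepsilon$.

Suppose instead that no labeling satisfies more than a $\theta$ fraction. Any assignment $A$ labels the papers, and each $(y_{v,b}(A))_b$ is a probability vector. Choosing the best label for each $v$ shows that
$$\mathbb E_v\sum_by_{v,b}(A)^2\le\mathbb E_v\max_by_{v,b}(A)\le\theta .$$
Thus $Q(A)\le2\theta$ and $\mathbf 1-A\in\mathcal S$. This matrix gives $A$ welfare zero. ∎

### B.2 Cuts and Rounding

**Proof of Lemma 7.** Let $I$ be the crossing edges whose reviewer is in $U$, and $O$ those whose paper is in $U$. Summing degrees gives
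$$\sum_{r\in U}Z(r)-\sum_{p\in U}k_p=\sum_{e\in I}Z_e-\sum_{e\in O}Z_e,$$
where the papers include the dummy. Also,
$$\mathrm{out}_Z(U)=\sum_{e\in I\text{ free}}Z_e+\sum_{e\in O\text{ free}}(1-Z_e).$$
Since frozen values are fixed, the right-hand sides differ by a quantity independent of $Z$. ∎

**Proof of Lemma 8.** We use the dependent rounding step of [11]. Given a cycle or path of fractional edges, assign alternating signs to its edges. Move along this direction or its negative until some edge becomes integral, with probabilities that make the expected move zero. Integral edges, including all frozen edges, never move. The procedure has three phases.

*Phase 1.* While the fractional edges contain a cycle with at most $8\rho$ edges, take a step on it. All degrees are preserved.

*Phase 2.* We split the fractional graph into shallow trees. In this phase, distance counts edges, and papers include the dummy. There are at most $2K$ papers.

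Choose a remaining paper, and let $a_i$ count the remaining papers within distance $2i$ of it. Put $\beta=(2/\rho)\ln(2K/\rho)$. Some $i<2\rho$ satisfies $a_{i+1}\le(1+\beta)a_i$. This is immediate if $a_{i+1}=a_i$ for some such $i$. Otherwise $a_\rho\ge\rho$ and $a_{2\rho}\le2K$, so some ratio is at most $(2K/\rho)^{1/\rho}\le1+\beta$.

The ball of radius $2i+2\le4\rho$ induces a tree, since the graph is bipartite and has no cycle with at most $8\rho$ edges. So exactly $a_{i+1}-a_i\le\beta a_i$ edges leave the ball of radius $2i+1$. Each joins a reviewer inside to a paper outside. *Detach* each such edge from its reviewer and attach it to a new leaf on the reviewer side. Set the ball of radius $2i+1$ aside and repeat.

In total, at most $2K\beta$ edges are detached. Every paper keeps its edges, and the resulting forest has no path with more than $8\rho$ edges.

*Phase 3.* While a fractional edge remains, take a step on a maximal path of fractional edges in the forest. A paper has integer degree, so it is never an endpoint, and its degree is preserved. Finally, return the detached edges to their reviewers to obtain $Z$.

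*The excess.* In the detached graph, a reviewer's degree changes only when it has a single fractional edge left. Its total change is therefore less than one. If $j_r$ edges were detached from $r$, then $|Z(r)-u_r|<j_r+1$, and integrality gives $|Z(r)-u_r|\le j_r$. The excess is at most $2K\beta$, as claimed.

*The objective.* From here on, consider only real coordinates. Every intermediate vector $y$ has total mass $K$. Define
$$h(e_1,\dots,e_t)=\min_{S\in\mathcal S}\frac1t\sum_iS_{e_i},\qquad \bar f(y)=\sum_{e_1,\dots,e_t}h(e_1,\dots,e_t)\prod_i\frac{y_{e_i}}K .$$
Thus $\bar f(y)$ is the expectation of $h$ on $t$ independent draws from $y/K$. Definition 2 and Jensen's inequality give
$$f(y)-\Delta_t\le\bar f(y)\le f(y).\tag{1}$$

Let $z$ be the real part of a step direction. Then $\sum_ez_e=0$ and $j:=\|z\|_1=\|z\|_2^2\le8\rho$. For $t\ge2$, the second derivative of $\bar f$ in direction $z$ is
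$$\frac{t(t-1)}{K^2}\sum_{e,e'}z_ez_{e'}H(e,e'),\qquad H(e,e')=\mathbb E\,h(e,e',e_3,\dots,e_t).$$
Changing one argument changes $h$ by at most $1/t$. Since $\sum_e z_e=0$, we get $|\sum_ez_eH(e,e')|\le j/(2t)$ for each $e'$. The second derivative therefore has absolute value at most $tj^2/(2K^2)\le4t\rho j/K^2$. For $t=1$, it is zero.

It follows that $\bar f(y)+(2t\rho/K^2)\|y\|_2^2$ is convex along every step, so its expectation never decreases. Since $\|Z\|_2^2=K$, we obtain $\mathbb E\bar f(Z)\ge\bar f(x)-2t\rho/K$. Now apply (1) at $Z$ and at $x$. ∎

**Proof of Lemma 9.** Let $C$ be the component of the overloaded reviewer. Let $U_i\subseteq C$ be the set of vertices at residual distance at most $i$ from it, and put $v_i=\mathrm{vol}(U_i)$. Suppose $U_{3s}$ contains no underloaded reviewer.

For $i\le3s$, Lemma 7 gives $\mathrm{out}_Z(U_i)\ge\sigma(U_i)+1$. Every arc leaving $U_i$ enters a real paper at distance exactly $i+1$, and at most $k_p$ arcs enter paper $p$. Hence
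$$v_{i+1}-v_i\ge\sigma(U_i)+1\ge1 .$$
In particular, $s\le v_i\le V-s$ for $s\le i\le2s$.

In this range, the ratios $y_i=v_i/(V-v_i)$ lie in $[s/K,K/s]$. So some $i\in[s,2s)$ has $y_{i+1}/y_i\le e^{2\Lambda/s}\le1+4\Lambda/s$. For this $i$,
$$\frac{4\Lambda}s\ \ge\ \frac{y_{i+1}}{y_i}-1=\frac{V(v_{i+1}-v_i)}{v_i(V-v_{i+1})}\ \ge\ \frac{V\sigma(U_i)}{v_i(V-v_i)} .$$
Take $U=U_i$. ∎

### B.3 Short Lists

Fix a digraph with a set of sources and a set of sinks. The source sets that can be joined to distinct sinks by vertex-disjoint paths are the independent sets of a matroid, called a *gammoid*. A representation of it over the rationals, with one row per sink, can be computed in randomized polynomial time with any constant failure probability [12, 17].

The same holds for arc-disjoint paths, even if several sources or sinks share a vertex. To see this, create one vertex for each arc, source and sink, and join two of them when they can be consecutive on a path.

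**Proof of Lemma 10.** Let $\Gamma$ be the set of free edges crossing $U$. For $g\in\Gamma$, let $b_g\in U$ and $a_g\notin U$ be its endpoints. Sample $\nu$ real papers independently, choosing $p$ with probability $k_p/K$.

*Step 1: two matroids.* Given a solution, restrict its residual digraph to $U$. Place one sink at each sample in $U$, and one sink at $b_g$ for each outgoing edge $g$. Call $I\subseteq\Gamma$ *linkable* if there are arc-disjoint paths, possibly without arcs, from the vertices $b_g$, $g\in I$, to distinct sinks. The linkable sets form a gammoid $\mathcal M$ with at most $\sigma(U)+\nu$ sinks.

By max-flow min-cut, $I$ is linkable exactly when, for each $X\subseteq U$, the number of its sources in $X$ is at most the number of arcs from $X$ to $U\setminus X$ plus the number of sinks in $X$. The sinks of outgoing edges account for all arcs from $X$ to the complement of $U$. So the condition is
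$$|\{g\in I:b_g\in X\}|\le\sigma(X)+\#\{\text{samples in }X\}\qquad\text{for all }X\subseteq U .$$
Hence $\mathcal M$ does not depend on the solution used to define it. We may compute it from any solution and analyze it using $Y$.

Define $\mathcal M'$ in the same way after reversing all arcs and exchanging $U$ with its complement, so that $a_g$ replaces $b_g$. The number of arcs entering a set $X$ is $\sigma$ of its complement. Thus $\mathcal M'$ is also independent of the solution.

*Step 2: the list.* Compute representations $(y_g)_{g\in\Gamma}$ of $\mathcal M$ and $(z_g)_{g\in\Gamma}$ of $\mathcal M'$, each with failure probability at most $1/8$. List a set of edges whose tensors $y_g\otimes z_g$ form a basis for the span of all these tensors. The list has at most $(\sigma(U)+\nu)^2$ entries.

*Step 3: distant edges do not span an outgoing edge.* Fix $Y$ and an edge $g^*$ outgoing in $Y$. Write $b^*=b_{g^*}$ and $a^*=a_{g^*}$, and let $\tau$ be the sink belonging to $g^*$. Work in the residual digraph of $Y$ restricted to $U$.

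Let $J_i$ be the set of vertices with a path of length at most $i$ to $b^*$. An arc entering $J_i$ has length one, and its tail is at distance exactly $i+1$. These arc sets are therefore disjoint for different $i$. There are at most $K$ length-one arcs, so some $i\in[D,2D)$ has at most $K/D$ arcs entering $J:=J_i$. The set $J$ does not depend on the samples.

> **Claim.** With probability at least $3/4$, the edge $g^*$ is not spanned in $\mathcal M$ by $\{g\in\Gamma:b_g\notin J\}$.

For a set $T$ of sinks located in $J$, let $\lambda(T)$ be the maximum number of arc-disjoint paths from $U\setminus J$ to distinct sinks of $T$. Then $\lambda(T)\le K/D$. Let $T_j$ consist of all sinks in $J$ other than $\tau$ that are present after $j$ samples.

Call stage $j$ *protected* if there is a set $X$ with $b^*\in X\subseteq J$ and the following property. There are arc-disjoint paths, one starting with each arc entering $X$, that then stay in $X$ and end at distinct sinks of $T_j$. Once a stage is protected, all later stages are protected.

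We first show that $\lambda(T_j\cup\{\tau\})=\lambda(T_j)$ implies protection. Take a minimum cut for $T_j\cup\{\tau\}$, with sink side $X\subseteq J$. Its capacity is the number of arcs entering $X$ plus the number of these sinks outside $X$, and it equals $\lambda(T_j)$. If $\tau$ were outside $X$, removing it would give a cut for $T_j$ of smaller capacity, which is impossible. So $b^*\in X$, and $X$ is also a minimum cut for $T_j$. A maximum path family for $T_j$ uses every element of this cut, and each path uses exactly one. A path that enters $X$ therefore stays there and ends there. This proves protection.

Now suppose stage $j$ is unprotected. A maximum path family for $T_j\cup\{\tau\}$ has $\lambda(T_j)+1$ paths, one of which ends at $\tau$. From its last vertex outside $J$ onward, that path has length at least $D+1$. It thus contains at least $D$ length-one arcs with both ends in $J$.

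These arcs are distinct real pairs used by $Y$, and paper $p$ belongs to only $k_p$ such pairs. So the next sample is an endpoint of one of them with probability at least $D/K$. In that event, stopping the path at the new sink shows that $\lambda(T_{j+1})\ge\lambda(T_j)+1$. Since $\lambda(T_j)$ never decreases,
$$\frac KD\ \ge\ \mathbb E\lambda(T_\nu)\ \ge\ \nu\cdot\frac DK\cdot\Pr[\text{stage }\nu\text{ is unprotected}].$$
Stage $\nu$ is therefore protected with probability at least $3/4$.

Assume it is protected, with witness $X$. Let $I\subseteq\{g:b_g\notin J\}$ be linkable. Its paths start outside $X$. Reroute each path that meets $X$, from its first entering arc, along the corresponding path in the definition of protection. The paths remain arc-disjoint, end at distinct sinks, and avoid $\tau$. Adding the path without arcs from $b^*$ to $\tau$ shows that $I\cup\{g^*\}$ is linkable. This proves the claim.

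The same argument applies to the reversed digraph outside $U$, with arcs keeping their lengths. It gives a set $J'$ whose vertices are reachable from $a^*$, in the original direction and outside $U$, by paths of length less than $2D$. With probability at least $3/4$, the edge $g^*$ is not spanned in $\mathcal M'$ by $\{g:a_g\notin J'\}$.

*Step 4: a short exchange.* With probability at least $1-\frac14-\frac14-\frac18-\frac18=\frac14$, both non-spanning statements hold and both representations are correct. Choose a linear functional $\alpha$ that is nonzero on $y_{g^*}$ and vanishes on every $y_g$ with $b_g\notin J$. Choose $\alpha'$ likewise for the vectors $z_g$ and the set $J'$.

The functional $\alpha\otimes\alpha'$ is nonzero on $y_{g^*}\otimes z_{g^*}$, so it is nonzero on the tensor of some listed edge $g$. This edge has $b_g\in J$ and $a_g\in J'$.

If $g$ is outgoing in $Y$, take $Y'=Y$. Otherwise the residual digraph contains the cycle
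$$a_g\to b_g\rightsquigarrow b^*\to a^*\rightsquigarrow a_g ,$$
where the two paths are simple and have length less than $2D$. They lie on opposite sides of the cut, so the cycle is simple. Its length is at most $4D$. Flipping it gives a solution $Y'$ in which $g$ is outgoing and $f(Y')\ge f(Y)-4D/K$. ∎

### B.4 The Approximation Guarantee

**Proof of Theorem 5.** *Parameters.* We have $q=O(t\varepsilon^{-2}\log^3(t/\varepsilon))$, which gives the stated order of $K_0$. Since $K\ge K_0\ge M_2\ge M_1\ge2$, the integers $\rho,s,D$ lie in $[1,K]$ and satisfy
$$K/\rho\le M_1,\qquad K/s\le M_2,\qquad K/D\le K_0 .$$
Also $\rho\ge M_2/M_1\ge\ln(2M_1)$ and $s\ge K_0/M_2\ge2\ln M_2$. So Lemmas 8–10 apply, each rounding has excess at most $\omega$, and $\nu\le4K_0^2+1$. The parameter choices also give
$$2t\rho/K\le\eta,\qquad3s\omega/K\le\eta,\qquad4Dq/K\le\eta .\tag{2}$$

*Every trial makes at most $q$ pins.* Put $\psi(V)=V\max\{0,\ln(V/s)\}$, with $\psi(0)=0$. Let $\Psi$ be the sum of $\psi(\mathrm{vol}(C))$ over the components $C$ of the graph of free edges. Since $\psi$ is superadditive, $0\le\Psi\le K\Lambda$, and pinning never increases $\Psi$.

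When Lemma 9 returns $U$, the algorithm makes at most $\sigma(U)$ pins, after which no free edge crosses $U$. As $v\ge s$ and $V-v\ge s$, this lowers $\Psi$ by at least
$$v\ln\frac Vv+(V-v)\ln\frac V{V-v}\ \ge\ \frac{2v(V-v)}V\ \ge\ \frac s{2\Lambda}\,\sigma(U).$$
The values $\sigma(U)$ over all cuts in a trial therefore sum to at most $2(K/s)\Lambda^2\le q$. Each such $U$ is a nonempty proper subset of a component, so $\sigma(U)\ge1$. A trial thus has at most $q$ pins and $q+1$ roundings, and every list has at most $(q+\nu)^2$ entries.

*Successful trials.* For the analysis, maintain a solution $Y$ that respects the current pins. Initially it is optimal, with value $f^*=n\,\mathrm{OPT}/K$.

Call a pin *successful* if the chosen edge is outgoing in some solution $Y'$ with $f(Y')\ge f(Y)-4D/K$, and in that case replace $Y$ by $Y'$. The current $Y$ is determined before the new list is sampled. By Lemma 10, the conditional probability of success is at least $1/(4(q+\nu)^2)$.

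Call a rounding *successful* if $f(Z)\ge c$, where $c=f(x)-\Delta_t-2\eta$. This is certain if $c\le0$. Otherwise, Lemma 8, (2) and $f(Z)\le1$ give
$$c+\eta\le\mathbb Ef(Z)\le c+\Pr[f(Z)\ge c].$$
So the conditional probability of success is at least $\eta$.

All steps of a trial therefore succeed with probability at least
$$\eta^{q+1}\big(4(q+\nu)^2\big)^{-q}=2^{-O(q\log(q/\eta))}.$$
In that event, (2) gives $f(Y)\ge f^*-\eta$ throughout. The last fractional solution has $f(x)\ge f^*-2\eta$, and the last rounding has $f(Z)\ge f^*-\Delta_t-4\eta$. Each repair lowers the excess by one, so the repairs cost at most $3s\omega/K\le\eta$. The output is feasible and has value at least $f^*-\Delta_t-\varepsilon$.

Each trial takes polynomial time. Running $2^{O(q\log(q/\eta))}$ trials gives success probability at least $2/3$ within the stated time.

*The diameter bound.* For any $S\in\mathcal S$, the entries of $S^0-S$ have nonpositive sum and absolute sum at most $L$. Its positive entries thus sum to at most $L/2$. Consequently,
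$$\langle A^0,S\rangle\ge\langle A^0,S^0\rangle-L/2\ge n\,\mathrm{OPT}-L/2 .$$
The returned assignment has worst-case welfare at least that of $A^0$. ∎

**Proof of Corollary 6.** Apply Theorem 5 with accuracy $\varepsilon/2$, assuming without loss of generality that $\varepsilon\le\frac12$. By Proposition 3, take $t=O((d+\log(1/\varepsilon))/\varepsilon^2)$ for the first part and $t=\lceil2\ln N/\varepsilon^2\rceil$ for the second. ∎

## C Proofs for Section 5

Both lower bounds hide a good assignment. Suppose an instance consists of $d$ blocks with $c$ options each, and an assignment is an arbitrary choice of one option per block. Suppose also that the options are disjoint sets of $K/d$ pairs. We identify assignments with $0/1$ matrices in
$$\mathcal T=\{T\in[0,1]^{d\times c}:\text{every row sum is at most }1\}.$$

Fix an interval $[a,a+b]\subseteq[0,1]$ with $b>0$, and fix $\theta>0$. Let $S(T)$ give score $a+b(1-T_{ji})$ to the pairs in option $i$ of block $j$, and score zero to conflicting pairs. For an assignment $B$, let
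$$\mathcal T_B=\{T\in\mathcal T:\langle T,B\rangle\le(1/c+\theta)d\},\qquad\mathcal S_B=\{S(T):T\in\mathcal T_B\}.$$

**Lemma 13 (Hidden Assignment).** Suppose an algorithm makes at most $Q$ oracle calls. Suppose that for every $B$ and every adversary oracle for $\mathcal S_B$, it has error less than $b(1-1/c-\theta)K/n$ with probability at least $2/3$. Then $Q\ge\frac23e^{2\theta^2d}-1$.

**Proof.** Fix an oracle for $\{S(T):T\in\mathcal T\}$. For each $B$, use an oracle for $\mathcal S_B$ that gives the same answer whenever that answer lies in $\mathcal S_B$.

Fix the algorithm's random choices and run it against the first oracle for at most $Q$ calls. The answers and the output $A$ determine at most $Q+1$ elements of $\mathcal T$. For uniformly random $B$, Hoeffding's inequality shows that each lies outside $\mathcal T_B$ with probability at most $e^{-2\theta^2d}$.

If all of them lie in $\mathcal T_B$, the run on $\mathcal S_B$ is identical. Then $S(A)\in\mathcal S_B$, so $f(A)=a$, whereas $f(B)\ge a+b(1-1/c-\theta)$. The algorithm fails in this case. Averaging over $B$ and the random choices gives $(Q+1)e^{-2\theta^2d}\ge2/3$. ∎

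**Proof of Theorem 11.** Write $w=w(\mathcal F)$. For part 1, choose a constant $d$ with $w_d(\mathcal F)\le w+\varepsilon/2$. Pairs that carry a cube of positive side must have distinct features, so $w_d(\mathcal S)\le w_d(\mathcal F)$. Apply Corollary 6 with accuracy $\min\{\varepsilon/2,1/2\}$, and use enumeration when $K$ is below its constant threshold.

For part 2, put $c=\lceil8/\varepsilon\rceil$ and $\theta=\varepsilon/8$. Restrictions of $\mathcal F$ contain cubes of side $w-\varepsilon/4$ on arbitrarily many points. By the pigeonhole principle, we can keep $cn$ of these points whose intervals have lower endpoints within $\varepsilon/4$ of each other. The restriction to them contains $[a,a+b]^{cn}$ for some $a$, where $b=w-\varepsilon/2$.

Use these points as the features of an instance with $n$ unit-demand papers, $c$ reviewers of load $n$, and no conflicts. Each paper is a block, and every $\mathcal S_B$ gives an instance drawn from $\mathcal F$. Since
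$$b(1-1/c-\theta)\ge w-3\varepsilon/4>w-\varepsilon,$$
Lemma 13 with $d=n$ gives the bound. ∎

**Proof of Theorem 12.** Take $d=\lfloor t/18\rfloor$ blocks. Each has $\ell\ge2$ papers and $\ell$ reviewers, with unit demands and loads, and its non-conflicting pairs form a single cycle. All pairs across blocks conflict. Each block has $c=2$ options, and $K=d\ell$ can be arbitrarily large. Set $a=0$, $b=1$ and $\theta=1/8$.

Every score matrix in $\mathcal S_B$ is constant on each of the $2d$ options and zero elsewhere. Let $\mu_i$ and $\hat\mu_i$ be the true and empirical probabilities of option $i$ under a distribution on pairs. Then
$$\Delta_t(\mathcal S_B)\le\sup_\mu\sum_{i=1}^{2d}\mathbb E\max\{0,\mu_i-\hat\mu_i\}\le\sup_\mu\frac12\sum_{i=1}^{2d}\sqrt{\frac{\mu_i}t}\le\frac12\sqrt{\frac{2d}t}\le\frac16 .$$
Thus $\Delta_t+\varepsilon\le1/3<3/8=b(1-1/c-\theta)$, and Lemma 13 applies. ∎
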